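# A Short Proof of O(1) QoS Regret for Decentralized Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the decentralized multi-player multi-armed bandit (MP-MAB) problem in which every player has a target expected reward, called her Quality of Service (QoS). Liu and Fang (2024) showed that their algorithm AdeQoS has bounded QoS regret. We give a short, self-contained proof for the same algorithm, with a slightly better bound. The main observation is that the stopping rule of AdeQoS caps each player's reward deficit on every sample path. Wald's identity then bounds the cost of every epoch, however poor its estimates are, and one application of Hoeffding's inequality shows that late epochs are rarely reached.

## Introduction

In decentralized MP-MAB, $N$ players share $K$ arms and can interact only through collisions. When each player has her own QoS target, there may be no single matching that satisfies everybody, so the players must learn a common randomized matching. The algorithm AdeQoS of Liu and Fang (2024) does this in epochs. In each epoch the players explore, exchange estimates, and play a randomized matching until one of them objects. The main result of that paper (its Theorem 2) states that, given a lower bound $\Delta>0$ on the capacity of the system, the QoS regret satisfies

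$$R(T)\le O\big(K^3+N^3K^2+N^4Ke^{16/\Delta^2}/\Delta^8\big)\quad\text{for all }T. \tag{1}$$

The argument outlined there classifies epochs as accepted or rejected, according to the accuracy of their estimates. It bounds the probability of rejection, the duration of a rejected epoch, and the probability that an accepted epoch ends. It then bounds the regret of the two kinds of epochs separately. We show that neither the duration estimate nor the separate accounting is needed.

**Contributions.**

(a) We prove (1) with $N^2K$ in place of $N^4K/\Delta^8$. The proof charges all epochs by one rule, which follows from rearranging the test that the players perform. Its only tail estimate is that an average of $v$ samples rarely errs by $v^{-1/4}$, and this estimate serves for both exploration and consensus.

(b) The test in AdeQoS contains a constant $c_3$ whose value the published text leaves open. We prove bounded regret for all $0<c_3<1/\sqrt e$, which covers every margin that Lemma 1 of Liu and Fang supplies, and we obtain the exponent $16/\Delta^2$ for all $c_3\le 1/5$. A separate example shows that (1) does require a restriction on $c_3$.

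**Other related works.** Bistritz et al. (2021) obtained constant QoS regret when a single matching meets all targets. The dominant mapping and its margin guarantee, including the factor $1/\sqrt e$, are due to Sentenac, Boursier, and Perchet (2021); we reprove the part that we use. Communication by forced collisions comes from Boursier and Perchet (2019). For a single player, Feng, Ma, and Zhu (2024) obtain constant satisficing regret from rounds that end when a confidence test fails. Weighting the cost of an epoch by the probability of reaching it is standard (e.g., Lattimore and Munos 2014), as is the use of Wald's identity for sequential tests (Wald 1944). Our contribution is the way these tools shorten the analysis of AdeQoS.

## Our Model

The model is that of Liu and Fang (2024), with $N\le K$.

**Rewards setting.** In each round every player pulls one arm. If player $n$ is alone on arm $i$, she receives a fresh sample from a distribution on $[0,1]$ with unknown mean $\mu_{n,i}$. Otherwise she receives $0$. Her reward in round $t$ is $S_t^n$.

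**Feedback setting.** A player sees only her own reward and whether she collided. The players have a common clock and shared randomness that is independent across rounds.

**Objective.** Player $n$ knows her own target $\gamma_n\in[0,1]$. The QoS regret is

$$R(T)=\sum_{t=1}^T\max_n\big(\gamma_n-\mathbb E[S_t^n]\big)^+ .$$

Let $\mathbb B_K$ be the set of $K\times K$ doubly stochastic matrices, where rows beyond the $N$-th belong to dummy players. The *margin* of $P\in\mathbb B_K$ is

$$g(P)=\min_{n\in[N]}\Big(\sum_{i=1}^K P_{n,i}\mu_{n,i}-\gamma_n\Big).$$

The capacity is $\max_P g(P)$. The players know a number $\Delta$ with $0<\Delta\le\max_P g(P)$. In particular, $\Delta\le1$.

## Algorithms and Main Results

By the Birkhoff–von Neumann theorem, every $P\in\mathbb B_K$ is a convex combination of permutation matrices. To *play $P$* in a round, the players use their shared randomness to draw a permutation $\pi$ from a common such decomposition, and player $n$ pulls arm $\pi(n)$. There are no collisions, and her expected reward is $\sum_iP_{n,i}\mu_{n,i}$.

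### The Dominant Mapping

Given estimates $(\tilde{\boldsymbol\gamma},\tilde{\boldsymbol\mu})$, let $\tilde g$ be the margin computed from them. AdeQoS selects

$$\phi(\tilde{\boldsymbol\gamma},\tilde{\boldsymbol\mu})=\arg\min_{P\in\mathbb B_K:\ \tilde g(P)>0}\ \Big(-\ln\tilde g(P)+\frac1{2K}\sum_{n,i}P_{n,i}^2\Big),$$

or the identity matrix if no $P$ has $\tilde g(P)>0$.

**Lemma 1** *If $|\tilde g-g|\le\beta\Delta$ on $\mathbb B_K$ for some $\beta<1$, then $P=\phi(\tilde{\boldsymbol\gamma},\tilde{\boldsymbol\mu})$ satisfies $g(P)\ge\big(\frac{1-\beta}{\sqrt e}-\beta\big)\Delta$.*

*Proof.* Take $Q$ with $g(Q)\ge\Delta$, so that $\tilde g(Q)\ge(1-\beta)\Delta>0$. The quadratic term lies in $[0,1/2]$, so minimality gives $-\ln\tilde g(P)\le-\ln\tilde g(Q)+1/2$. Thus $\tilde g(P)\ge(1-\beta)\Delta/\sqrt e$, and $g(P)\ge\tilde g(P)-\beta\Delta$. ∎

### The Algorithm AdeQoS

AdeQoS has parameters $c_0\ge2$ and $c_3>0$. We write

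$$\epsilon=c_3\Delta,\qquad b_k=\max\{k,N\},\qquad T_e(k)=c_0\ln\big((k+1)!\big),\qquad m_k=\Big\lceil\log_2\sqrt{T_e(k)/k}\,\Big\rceil .$$

A standard initialization of expected length $O(K^3)$ tells the players $N$, gives them distinct ranks in $[N]$, and ends for all of them in the same round.[^1] We name the players by their ranks. Each epoch $k=1,2,\dots$ then has three phases.

[^1]: Liu and Fang take this step from earlier work (Wang et al. 2020). For completeness, here is a version of musical chairs (Rosenski, Shamir, and Szlak 2016) that suffices. In one attempt, each unsettled player pulls a privately chosen uniform arm and settles there if she does not collide. Those still unsettled then sweep all $K$ arms. Settled players stay put throughout, so everyone learns whether another attempt is needed. An unsettled player settles with probability at least $1/K$ per attempt, so the expected number of attempts, each of $K+1$ rounds, is at most $NK$. Finally, for $i=1,\dots,K$, there are $K$ rounds in which the owner of arm $i$, if any, sweeps the arms while the others stay put. This reveals the occupied arms, and hence $N$ and the ranks.

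**Exploration phase.** For $\lceil c_0K\ln(k+1)\rceil$ rounds, player $n$ pulls arm $((n+t)\bmod K)+1$. She lets $\hat\mu^k_{n,i}$ be the mean of all her exploration samples of arm $i$ so far. Every exploration phase has at least $K$ rounds, so there are at least $k$ such samples.

**Communication phase.** Each $\hat\mu^k_{n,i}$ and $\gamma_n$ is truncated to $m_k$ binary digits, which lowers it by an amount in $[0,2^{-m_k}]$. The truncated values $(\tilde{\boldsymbol\gamma}^k,\tilde{\boldsymbol\mu}^k)$ are sent to player 1, who relays all of them to each other player. One bit is sent per round, by colliding or not colliding with the receiver. This takes $O(N^2Km_k)$ rounds, after which everyone computes the same matrix $P^k=\phi(\tilde{\boldsymbol\gamma}^k,\tilde{\boldsymbol\mu}^k)$.

**Consensus phase.** The players play $P^k$ in sub-phases of $b_k$ rounds. We call these *exploitation rounds*. At the end of each sub-phase, player $n$ takes her rewards $X^n_1,\dots,X^n_v$ from the current phase and tests whether

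$$\frac1v\sum_{j=1}^vX^n_j>\gamma_n+\epsilon-v^{-1/4}. \tag{2}$$

If some test fails, one *signaling* sub-phase of $b_k$ rounds follows. In it, each player whose test failed pulls $\pi((t\bmod N)+1)$ instead of $\pi(n)$. Since $b_k\ge N$, every other player sees a collision, and all of them start epoch $k+1$ together.

Condition on the history up to the start of this phase, and extend $X^n_1,X^n_2,\dots$ to the rewards that player $n$ would receive if $P^k$ were played forever. This sequence is i.i.d. Its mean is at least $\gamma_n+g(P^k)$, with equality for some $n$. Let $L_k\le\infty$ be the number of exploitation rounds in the phase, and let $\ell_k=(-g(P^k))^+$ be the largest expected shortfall in one such round. We use the convention $0\cdot\infty=0$.

**Lemma 2** *Conditionally on any history up to the start of the $k$-th consensus phase, $\mathbb E[\ell_kL_k]\le\epsilon^{-3}+b_k$.*

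*Proof.* Assume $\ell_k>0$, and pick a player $n$ whose mean reward is $\gamma_n-\ell_k$. Let $D_v=\sum_{j\le v}(\gamma_n-X_j^n)$ be her deficit. Whenever she passes the test (2),

$$D_v<v^{3/4}-\epsilon v\le\epsilon^{-3},$$

where the last step holds because $v^{3/4}-\epsilon v$ is negative for $v>\epsilon^{-4}$. Every exploitation round comes at most $b_k$ rounds after a passed test or the start of the phase, and $D_v$ grows by at most $1$ per round. Hence $D_v\le\epsilon^{-3}+b_k$ for all finite $v\le L_k$.

The event $\{L_k\ge j\}$ is decided before $X^n_j$ is drawn. So for every integer $M$ we have Wald's identity

$$\mathbb E\big[D_{\min\{L_k,M\}}\big]=\sum_{j=1}^M\ell_k\,\mathbb P(L_k\ge j)=\ell_k\,\mathbb E\big[\min\{L_k,M\}\big].$$

The left side is at most $\epsilon^{-3}+b_k$. Let $M\to\infty$. ∎

### Performance and Analysis for AdeQoS

Implied constants below depend only on the numerical constants $c_0,c_3,\alpha$.

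**Theorem 1** *Let $c_0\ge2$, and let $c_3,\alpha>0$ satisfy $c_3<\frac{1-\alpha}{\sqrt e}-\alpha$. If all players run AdeQoS, then for every $\Delta>0$ and every $T$,*

$$R(T)\le O\Big(K^3+N^3K^2+N^2K\,e^{2/(c_0\alpha^2\Delta^2)}\Big).$$

*In particular, for any $c_3\le1/5$ we may take $\alpha=1/4$, and then*

$$R(T)\le O\big(K^3+N^3K^2+N^2K\,e^{16/\Delta^2}\big),$$

*which implies (1).*

**Proof of Theorem 1.** Let $p_k$ be the probability that epoch $k$ is ever reached.

*Step 1: every epoch is cheap.* Put $\rho_t=\ell_k$ if $t$ is an exploitation round of epoch $k$, and $\rho_t=1$ in all other rounds. The joint history before round $t$ determines $\rho_t$, and given that history every player $n$ has expected reward at least $\gamma_n-\rho_t$. Therefore $R(T)\le\mathbb E\sum_{t\ge1}\rho_t$.

Since $m_k=O(k)$, epoch $k$ has $O(N^2Kk)$ rounds of exploration, communication and signaling. Lemma 2 accounts for its exploitation rounds. Adding the initialization gives

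$$R(T)\le O\Big(K^3+\sum_{k\ge1}p_k\,\big(N^2Kk+\Delta^{-3}\big)\Big). \tag{3}$$

*Step 2: late epochs are rare.* Say that an i.i.d. sequence in $[0,1]$ is *$k$-atypical* if, for some $v\ge k$, the average of its first $v$ terms differs from its mean by at least $v^{-1/4}$. Hoeffding's (1963) inequality bounds the probability that an average of $v$ terms errs by at least $x$ by $2e^{-2vx^2}$. So a sequence is $k$-atypical with probability at most

$$h_k=2\sum_{v\ge k}e^{-2\sqrt v}.$$

Define $\beta\in(\alpha,1)$ by $c_3=\frac{1-\beta}{\sqrt e}-\beta$, and set

$$k_0=\Big\lceil\max\Big\{e^{1+1/(c_0\alpha^2\Delta^2)},\ \big((\beta-\alpha)\Delta\big)^{-4}\Big\}\Big\rceil=O\big(e^{1/(c_0\alpha^2\Delta^2)}\big).$$

Fix $k\ge k_0$. Then $k^{-1/4}\le(\beta-\alpha)\Delta$. Moreover, $k!\ge(k/e)^k$ gives $2^{-m_k}\le(c_0\ln(k/e))^{-1/2}\le\alpha\Delta$.

Regard the exploration samples of each pair $(n,i)$ as an infinite i.i.d. sequence drawn in advance. Suppose that epoch $k$ is reached and that none of these $NK$ sequences is $k$-atypical. Then $|\hat\mu^k_{n,i}-\mu_{n,i}|\le k^{-1/4}$ for all $n,i$. Truncation lowers both the means and the targets, so it changes a margin by at most $2^{-m_k}$. Thus $|\tilde g-g|\le k^{-1/4}+2^{-m_k}\le\beta\Delta$, and Lemma 1 gives $g(P^k)\ge\epsilon$. Hence epoch $k$ is reached with $g(P^k)<\epsilon$ with probability at most $NKh_k$.

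Now condition on any history in which the $k$-th consensus phase starts with $g(P^k)\ge\epsilon$. Every test has $v\ge k$, so player $n$ can fail (2) only if $(X_j^n)_{j\ge1}$ is $k$-atypical. The phase therefore ends with conditional probability at most $Nh_k$. Altogether,

$$p_{k+1}\le N(K+1)\,h_k\qquad\text{for all }k\ge k_0. \tag{4}$$

*Step 3: summation.* In (3), use $p_k\le1$ for $k\le k_0$ and (4) afterwards. The series $\sum_k(k+1)h_k\le2\sum_vv(v+1)e^{-2\sqrt v}$ converges, so

$$R(T)\le O\Big(K^3+k_0\big(N^2Kk_0+\Delta^{-3}\big)+NK\big(N^2K+\Delta^{-3}\big)\Big).$$

As $\Delta^{-3}\le k_0$, this is $O(K^3+N^3K^2+N^2Kk_0^2)$. ∎

**Remark 1** *Every $c_3\in(0,1/\sqrt e)$ admits some $\alpha$. Liu and Fang work with an accuracy parameter $c_1$, for which their Lemma 1 gives the margin $\big(\frac{1-2c_1}{\sqrt e}-2c_1\big)\Delta$. If $c_3\Delta$ is at most this margin, then $\alpha=c_1$ is admissible. The resulting exponent $2/(c_0c_1^2\Delta^2)$ is a quarter of the exponent in the threshold epoch $2e^{8/(c_0c_1^2\Delta^2)}$ of their Lemma 3.*

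**Remark 2** *The exponential term comes only from truncation. If the algorithm is changed to send $m_k=1+\lceil\frac14\log_2k\rceil$ digits, the same proof works with $k_0=\lceil(2/(\beta\Delta))^4\rceil$ and gives $R(T)\le O(K^3+N^3K^2+N^2K/\Delta^8)$.*

### The Role of the Constant $c_3$

This subsection is not used above. It shows that (1) must be read as a statement about a suitably small $c_3$.

**Proposition 1** *Let $c_0=2$, $c_3>3/5$ and $N=K=2$. There are instances with capacity $\Delta\to0$ on which $\sup_TR(T)=\Omega(e^{20/\Delta^2})$.*

*Proof.* Fix $\theta\in(0,1/2)$ with $3+2\theta<c_3(5-\theta)$, and let $q=2^{-m}$ with $m\to\infty$. Take

$$\gamma_1=\tfrac12-4q,\qquad \mu_{1,1}=\mu_{1,2}=\tfrac12+(1-\theta)q,$$

$$\gamma_2=\tfrac12-\theta q,\qquad\mu_{2,1}=\tfrac12+(6+\theta)q,\qquad\mu_{2,2}=\tfrac12+\theta q,$$

with rewards uniform within $\theta q/2$ of their means. The capacity is $\Delta=(5-\theta)q$.

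For $k\le k_1=\lfloor e^{1/(2q^2)}\rfloor-1$ we have $1\le m_k\le m$. After truncation, player 1 has margin $\max\{4q,2^{-m_k}\}$ under every matrix, and player 2 has at least this margin under the uniform matrix. The uniform matrix also minimizes the quadratic term, so it equals $P^k$. Under it, the true margin of player 2 is $(3+2\theta)q=\epsilon-\Omega(q)$.

By Hoeffding's inequality, outside an event of probability $\sum_k\exp(-2\sqrt{\max\{k,q^{-5}\}})=o(1)$, exploitation in each epoch $k\le k_1$ stops no later than the first test with $v\ge q^{-5}$. The epochs with $k<q^{-5}$ then take $O(q^{-10})$ rounds in total. Each later epoch $k\le k_1$ takes $2k+O(\ln k)$ rounds and has at least $\lfloor k/2\rfloor$ signaling collisions. So collisions occupy at least a fraction $1/4-o(1)$ of the first $T=k_1^2$ rounds.

All rewards are at most $1/2+o(1)$, and $\gamma_2=1/2-o(1)$. Therefore

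$$R(T)\ge\sum_{t\le T}\big(\gamma_2-\mathbb E[S_t^2]\big)\ge\big(\tfrac18-o(1)\big)T=\Omega\big(e^{(5-\theta)^2/\Delta^2}\big),$$

and $(5-\theta)^2>20$. ∎

## Conclusion

The bounded regret of AdeQoS follows from two properties of its test. Passing the test certifies that little reward has been lost, and failing it in a late epoch requires an atypical sample average. The same argument gives polynomial dependence on $1/\Delta$ once the players exchange logarithmically many digits per estimate. We have not determined the largest $c_3$ for which the exponent in (1) holds.
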